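# ON THE SIZE OF THE EXCEPTIONAL SET IN UNIVERSAL LOSSLESS CODING OF PIECEWISE STATIONARY SOURCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider sources with $q\ge2$ stationary segments of mean length $m$, each governed by a fixed number $k$ of parameters, and let $N=kq/2+q-1$. Shamir and Costello proved that, as $m\to\infty$, every code has redundancy at least $(1-\epsilon)N\log m$ bits outside an exceptional set of vanishing probability under the uniform prior. We study how large this set can be. Under their regularity condition, its probability is at most $m^{-(\epsilon\min\{1,k/2\}-o(1))q}$ as $m,q\to\infty$, and an explicit exponent is also given for bounded $q$. These exponents are attained for memoryless sources and for Markov sources with transition probabilities bounded away from zero. For these two families we also prove a bound valid at every string length, for both average and pointwise redundancy. It replaces the loss $\epsilon N\log m$ by $O(q)$ outside a set of probability $2^{-q}$. For large $m$, it determines the logarithm of the largest probability of saving $s$ bits to within $O(q+\log\log m)$, for $s$ up to any fixed fraction, less than one, of $(1+k/2)(q-1)\log m$.

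**Index Terms:** Piecewise stationary source, universal coding, redundancy, exceptional set, strong converse, Hellinger affinity.

## 1. Introduction

A file assembled from pieces of different origin, or a signal that switches between regimes, is naturally modeled by a piecewise stationary source (PSS). An encoder that knows neither the statistics of the pieces nor the times of the changes must spend extra bits on both. A minimax lower bound says that every code pays this price for some source. A bound of the kind introduced by Rissanen [10] says that every code pays it for all sources outside an exceptional set, which may depend on the code. The strength of such a bound depends on how small that set is.

Merhav [8] proved a bound of Rissanen's kind for a fixed number of transitions. Shamir and Costello [11] allowed this number to grow. Suppose that a string of length $n$ has $c$ transitions and $q=c+1$ segments, with $k$ parameters in each segment, and write $m=n/q$ and $N=kq/2+c$. Their main theorem [11, Theorem 4.2] assumes an estimation condition, Condition A below. It states that if $\epsilon>0$ is fixed and $m\to\infty$, then the per-letter redundancy of any code $L$ satisfies

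$$nR_n(L,\psi)\ge(1-\epsilon)N\log m \tag{1.1}$$

for all sources $\psi$ outside a set whose probability under the uniform prior tends to zero. The estimate of this probability in their proof decays no faster than $1/(q\log m)$. Much of the other work on PSS's concerns efficient codes that approach these bounds or their order of growth; see [16], [12], [13] and, recently, [5].

Exponential estimates of exceptional sets are known under other priors. Merhav and Feder [9] showed that, under the capacity achieving prior of a general class, a code is $s$ bits below capacity with probability at most $e\,2^{-s}$. Feder and Merhav [4] treated general priors, measuring each code against the corresponding mixture code. Beirami and Fekri [2] gave a finite-length estimate for smooth parametric families under Jeffreys' prior. To our knowledge, the decay rate for PSS's under the uniform prior has not been determined. It turns out to be much slower than $2^{-s}$.

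Let $\mathcal E(s)$ be the largest uniform probability of a set of sources on which one code has redundancy at most $N\log m-s$ bits. Define

$$\kappa=\frac{\min\{k,2\}}{k+2},\qquad \nu=\begin{cases}2,&k=2,\\1,&k\ne2.\end{cases}$$

Our first result uses only the hypothesis of [11]. As $m\to\infty$, uniformly in $c\ge1$,

$$\mathcal E(\epsilon N\log m)\le m^{-G(\epsilon)+o(q)},\qquad G(\epsilon)=\max\Big\{\kappa\epsilon N,\ \epsilon N-c\max\{1,k/2\}\Big\}. \tag{1.2}$$

For fixed $\epsilon\in(0,1)$ and $q\to\infty$, we have $G(\epsilon)\sim\epsilon q\min\{1,k/2\}$.

Our second result assumes a mixing and moment condition, Condition B. For all $n$, all $1\le c<n$ and all $s\ge0$,

$$\log\mathcal E(s)\le-\kappa s+(1-\kappa)\,\nu c\log(1+s/c)+Cq, \tag{1.3}$$

where $C$ depends only on the segmental family. The same bound holds for the pointwise redundancy. In particular, the factor $1-\epsilon$ in (1.1) can be replaced by the subtraction of $O(q)$ bits, outside a set of probability $2^{-q}$.

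Our third result shows that both bounds are sharp under a local smoothness condition, Condition C. The exponent in (1.2) is attained for every $\epsilon\in(0,1)$. The bound (1.3) is attained to within $O(q+\log\log m)$ when $m$ is large and $s\le(1-\eta)(1+k/2)c\log m$, for any fixed $\eta>0$. All three conditions hold for memoryless sources, and for Markov sources of fixed order whose transition probabilities are bounded away from zero.

Shamir and Costello identified short segments and small transitions as the obstacles to (1.1), and discarded the sources that have many of them. These sources determine $\kappa$. Shortening a segment by a factor $2^{-h}$ costs a factor $2^{-h}$ in probability and saves $(1+k/2)h$ bits. Shrinking a transition by a factor $2^{-h}$ costs $2^{-kh}$ and saves $(k+2)h$ bits. Small transitions are therefore the cheaper way to save bits when $k=1$, and short segments are cheaper when $k\ge3$. The tie at $k=2$ doubles the logarithmic term, much as a multiple pole produces logarithmic terms in singular learning theory [14]. The difficulty is to prove that no combination of such degeneracies does better, including clusters of them in which transitions cannot be located at all.

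Section 2 fixes the notation, and Section 3 relates redundancy to prior probability. Section 4 states the regularity conditions and proves (1.2) and (1.3). Section 5 constructs the codes that attain them.

## 2. Notation and Definitions

Let $\{p_\theta:\theta\in\Theta\}$ be a family of stationary sources over a finite alphabet, measurable in $\theta$. The set $\Theta\subset[0,1]^k$ is compact and has volume $|\Theta|>0$. We write $p_\theta^l$ for the law of $l$ consecutive letters. Logarithms are to base 2, and $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes constants that depend only on the family and may change from line to line.

Throughout, $1\le c<n$, so that $q\le2c$ and $m\ge1$. A source $\psi=(\boldsymbol\theta,\mathbf t)$ consists of parameters $\theta_1,\dots,\theta_q\in\Theta$ and a path $0=t_0<t_1<\dots<t_q=n$ of integers. Under $P_\psi$ the segments $(t_{i-1},t_i]$ are independent, and segment $i$ is generated by $p_{\theta_i}$. Put

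$$\ell_i=t_i-t_{i-1},\qquad \bar\ell_i=\min\{\ell_i,m\},\qquad \Delta_i=\|\theta_{i+1}-\theta_i\|.$$

Under the uniform prior $\mu$, the path and the $q$ parameters are independent and uniform. The number of paths is

$$T=\binom{n-1}{c},\qquad m^c\le T\le(2em)^c. \tag{2.1}$$

The joint law of $\Psi\sim\mu$ and $X^n\sim P_\Psi$ is denoted by $\mathbb P$.

A code is a length function $L$ satisfying Kraft's inequality. We allow real and infinite lengths. Passing to finite integer lengths costs at most two bits, which our constants absorb. The pointwise and average redundancies are defined by

$$nR_n(L,\psi,x^n)=L(x^n)+\log P_\psi(x^n),\qquad R_n(L,\psi)=\mathbb E_\psi R_n(L,\psi,X^n).$$

The two quantities studied are

$$\mathcal E(s)=\sup_L\mu\{\psi:nR_n(L,\psi)\le N\log m-s\},$$

$$\mathcal E^{\rm pw}(s)=\sup_L\mathbb P\{nR_n(L,\Psi,X^n)\le N\log m-s\}.$$

We also write $\beta=\max\{k/2,2/k\}$ and $\gamma=\min\{1,k/2\}$. Then

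$$\kappa=\frac1{1+\beta}=\frac\gamma{1+k/2},\qquad \nu+\beta-1=\nu\beta,\qquad 1+\frac k2-\gamma=\max\{1,k/2\}. \tag{2.2}$$

To compare two sources $\psi$ and $\psi'$, list their $2c$ transition times in nondecreasing order, with the time of $\psi$ first in a tie. These times cut $(0,n]$ into $2c+1$ *cells*, some possibly empty. The *pattern* is the binary word that records to which source each listed time belongs. Cell $j$ belongs to segment $i(j)$ of $\psi$, where $i(j)-1$ is the number of times of $\psi$ listed before the cell. The index $i'(j)$ is defined in the same way from $\psi'$. We set

$$l_j=1+(\text{number of letters in cell }j),\qquad z_j=\theta_{i(j)}-\theta'_{i'(j)}.$$

## 3. Redundancy and Prior Probability

We repeatedly use the Donsker–Varadhan inequality [3]: for probability measures $w,w'$ and a function $f\ge0$,

$$\mathbb E_w\log f\le D(w\|w')+\log\mathbb E_{w'}f. \tag{3.1}$$

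Call $\rho(\psi|x^n)\ge0$ a *kernel* if $\int\rho(\psi|x^n)\mu(d\psi)\le1$ for every $x^n$. The next lemma is standard. It combines the redundancy-capacity argument with the variational bound on mutual information [1].

**Lemma 3.1.** *Let $\pi(d\psi,x^n)=w(d\psi)\pi_\psi(x^n)$ be a joint law with $D(w\|\mu)<\infty$. For every code $L$ and every bounded kernel $\rho$,*

$$\mathbb E_\pi[L(X^n)+\log\pi_\Psi(X^n)]\ge\mathbb E_\pi\log\rho(\Psi|X^n)-D(w\|\mu).$$

*Proof.* The measure $2^{-L(x^n)}\rho(\psi|x^n)\mu(d\psi)$ has mass at most one, so the divergence of $\pi$ from it is nonnegative. Expanding this divergence gives the claim. ∎

We apply the lemma to the uniform prior conditioned on an exceptional set $B$, for which $D(w\|\mu)=-\log\mu(B)$. The next lemma controls the frequency of short segments and small transitions.

**Lemma 3.2.** *For $0<\delta\le1$,*

$$\mathbb E_\mu\prod_{i=1}^q(m/\bar\ell_i)^{1-\delta}\le(C/\delta)^c,\qquad \mathbb E_\mu\prod_{i=1}^c\Delta_i^{-k(1-\delta)}\le(C/\delta)^c.$$

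*Proof.* Some segment has length at least $m$. Its factor is one, and its length is determined by the others. Sum over its index, and multiply by $\exp(q-\sum\ell_i/m)\ge1$, where the sum is over the other segments. The first expectation is then at most

$$\frac{q\exp(q)}{T}\Big(\sum_{l\ge1}\exp(-l/m)\max\{1,m/l\}^{1-\delta}\Big)^c\le\frac{q\exp(q)}{m^c}\Big(\frac m\delta+m\Big)^c.$$

For the second expectation, integrate the parameters one at a time, using $\int_\Theta\|\theta-\theta'\|^{-k(1-\delta)}d\theta\le C/\delta$. ∎

Finally, we need a distribution on the positive integers. Let

$$Z=\sum_{y\ge1}\frac{\exp(-y/m)}y\le\ln(m+1),\qquad \omega(y)=\frac{\exp(-y/m)}{Zy},\qquad\omega(0)=0. \tag{3.2}$$

For $m\ge4$ and $y\ge1$,

$$-\log\omega(y)\le\log\min\{y,m\}+Cy/m+C\log\log m. \tag{3.3}$$

## 4. The Lower Bound

### 4.1. The Regularity Conditions

The first condition is that of [11], with the constants renamed. As in the proofs there, it is uniform in $\theta$.

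**Condition A.** *For all $\alpha,r>0$ and all sufficiently large $l$, there is an estimator $\hat\theta(X^l)$ such that $p_\theta\{\|\hat\theta-\theta\|>l^{-1/2+\alpha}\}\le l^{-r}$ for every $\theta\in\Theta$.*

The second combines one-sided mixing with a moment condition of the type used by Merhav [8].

**Condition B.** *There is a constant $K\ge1$ such that $p_\theta(xy)\le Kp_\theta(x)p_\theta(y)$ for all $\theta$ and all strings $x,y$. Moreover, for every $l\ge1$ some estimator satisfies $\mathbb E_\theta\|\hat\theta(X^l)-\theta\|^{2k+6}\le Kl^{-k-3}$ for all $\theta$.*

The third is used only for achievability.

**Condition C.** *There are a closed axis-parallel cube $\Theta_0\subset\Theta$ of positive volume and a constant $K\ge1$ such that, for all $\theta,\theta'\in\Theta_0$, all strings $x,y$ and all $l$,*

$$K^{-1}p_\theta(x)p_\theta(y)\le p_\theta(xy)\le Kp_\theta(x)p_\theta(y),\qquad D(p_\theta^l\|p_{\theta'}^l)\le K(1+l\|\theta-\theta'\|^2).$$

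**Lemma 4.1.** *Conditions A, B and C hold for the family of all memoryless sources on $k+1$ letters. They also hold for the stationary Markov sources of fixed order $d$ on $A$ letters whose transition probabilities are all at least $p_0$, where $0<p_0<1/A$. The parameters are the free letter or transition probabilities.*

*Proof.* In both cases the empirical estimator satisfies

$$p_\theta\{\|\hat\theta-\theta\|>v/\sqrt l\}\le C\exp(-v^2/C),\qquad v>0. \tag{4.1}$$

For memoryless sources this is Hoeffding's inequality. For Markov sources, each of $\lfloor(l-1)/d\rfloor$ disjoint blocks equals a given context with conditional probability at least $p_0^d$. Thus every context is visited at least $l/C$ times, except with probability $C\exp(-l/C)$. The count of a transition, minus its probability times the count of its context, is a martingale with bounded increments. Azuma's inequality now gives (4.1), since only $v\le\sqrt{kl}$ matters. Condition A and the moment bound follow.

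For memoryless sources $p_\theta(xy)=p_\theta(x)p_\theta(y)$. For Markov sources, the chain rule expansions of $p_\theta(y|x)$ and $p_\theta(y)$ differ only in their first $d$ factors, which lie in $[p_0,1]$. This proves the mixing bounds.

Take $\Theta_0$ in the interior of $\Theta$, and apply the chain rule to the divergence. In the Markov case the first $d$ letters contribute at most $d\log(1/p_0)$. Every other letter contributes at most $C\|\theta-\theta'\|^2$, by the chi-square bound on divergence. ∎

### 4.2. The Exponent of the Exceptional Set

We begin with the general case. The proof builds a kernel that describes each transition relative to a reference point computed from the data. The reference points come from comparing estimates on consecutive blocks, an idea also used in the decision rule of [11]. Here the block length adapts to the source, and no source is discarded.

**Theorem 4.1.** *Let Condition A hold. For every $\eta>0$ there is $m_0$ such that, for all $n$ and $c\ge1$ with $m\ge m_0$ and all $\epsilon\in(0,1)$,*

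$$\mathcal E(\epsilon N\log m)\le m^{-G(\epsilon)+\eta q}.$$

*Proof.* Fix a small $\alpha>0$ and put $e(b)=m^\alpha b^{-1/2}$. For $m$ large, depending on $\alpha$, and every integer $1\le b\le m$, there is an estimator from $b$ letters such that

$$p_\theta\{\|\hat\theta-\theta\|>e(b)\}\le m^{-3}\qquad\text{for all }\theta. \tag{4.2}$$

If $b\le m^\alpha$, a constant estimator works because $e(b)\ge\sqrt k$. Otherwise use Condition A with $r=3/\alpha$. Call a block of $b$ letters inside a segment *accurate* if its estimate is within $e(b)$ of the parameter of that segment. By stationarity, (4.2) applies to every such block.

*Step 1: the parameters.* Given $\mathbf t$, compute $\hat\theta_i$ from the first $b=\lfloor\bar\ell_i\rfloor$ letters of segment $i$, and set

$$g_i(\theta)=\tfrac12+\tfrac12(2e(b))^{-k}\,\mathbf 1\{\|\theta-\hat\theta_i\|_\infty\le e(b)\}.$$

Then $\int_\Theta g_i\le1$ and $g_i\ge1/2$. By (4.2),

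$$\mathbb E_\psi\log g_i(\theta_i)\ge\tfrac k2\log\bar\ell_i-k\alpha\log m-C.$$

Let $\rho_0(\mathbf t|x^n)$ be any subprobability on paths. The function $\rho=T|\Theta|^q\rho_0\prod_ig_i(\theta_i)$ is a kernel, and

$$\mathbb E_\psi\log\rho\ge c\log m+\frac k2\sum_{i=1}^q\log\bar\ell_i+\mathbb E_\psi\log\rho_0(\mathbf t|X^n)-k\alpha q\log m-Cq. \tag{4.3}$$

*Step 2: the transitions.* Suppose that $t_{i-1}$ is known. For each power of two $1\le b\le m$, parse the letters after $t_{i-1}$ into blocks of length $b$. Let $A_b$ be the right end of the first block whose estimate is more than $2e(b)$ away from that of the initial block. Put $A_b=n$ if there is no such block.

The *reference points* are $t_{i-1}$, $n$ and the $A_b$. There are at most $3+\log m$ of them. Assign to $t_i$ the average of $\frac12\omega(|t_i-v|)$ over the reference points $v$. Let $\rho_0$ be the product of these assignments for $i=1,\dots,c$.

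Let $y_i$ be the smallest positive distance from $t_i$ to a reference point. Then $y_i\le\min\{\ell_i,n-t_i\}$, and (3.3) gives

$$-\log\rho_0(\mathbf t|x^n)\le\sum_{i=1}^c\log\min\{y_i,m\}+Cq\log\log m. \tag{4.4}$$

To bound $y_i$, define

$$h_i=\min\{\ell_i,n-t_i,m\},\qquad d_i=\#\{j:\ i\le j\le c,\ t_j<t_i+h_i\}\ge1.$$

Call a power of two $b\ge1$ *admissible* if $2bd_i\le h_i$. For such $b$, the window $(t_i,t_i+2bd_i]$ meets at most $d_i$ segments. It therefore contains $2b$ consecutive letters of one segment, and hence a whole block of the parsing that lies in one segment. Let $j(i,b)>i$ be the segment containing the first such block. This index depends on $\psi$ only through $\mathbf t$.

Call an admissible $b$ *revealing* if $\|\theta_i-\theta_{j(i,b)}\|>4e(b)$. Let $b_i^*$ be the smallest power of two that is revealing or inadmissible. Note that $b_i^*\le m$.

If $b_i^*$ is inadmissible, then $\min\{y_i,m\}\le h_i<2b_i^*d_i$. Suppose instead that $b=b_i^*$ is revealing. Except with probability $2\ell_im^{-3}$, the designated block and all blocks inside segment $i$ are accurate. The initial block is one of these, since $b\le\ell_i$. No block inside segment $i$ then differs from it by more than $2e(b)$, whereas the designated block does. Thus $t_i<A_b\le t_i+2bd_i$. In both cases,

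$$\mathbb E_\psi\log\min\{y_i,m\}\le\log(2b_i^*d_i)+2\ell_im^{-3}\log m. \tag{4.5}$$

Next we show that the $d_i$ are small on average. Fix $j$, and consider the indices $i\le j$ with $t_j<t_i+h_i$. Each satisfies $t_j-t_i<\min\{\ell_i,m\}$, and hence

$$t_j-t_{i-1}+1\ge2(t_j-t_i+1).$$

For these indices, the numbers $t_j-t_i+1$ lie in $[1,m+1)$ and at least double from one to the next. Consequently $\sum_id_i\le c(1+\log(m+1))$. By concavity, $\sum_i\log d_i\le Cq\log\log m$.

Combining this with (4.3)–(4.5) gives, for every $\psi$,

$$\mathbb E_\psi\log\rho\ge N\log m-\Phi(\psi)-k\alpha q\log m-Cq\log\log m, \tag{4.6}$$

where

$$\Phi(\psi)=\frac k2\sum_{i=1}^q\log\frac m{\bar\ell_i}+\sum_{i=1}^c\log b_i^*.$$

*Step 3: an exponential moment of $\Phi$.* The variable $b_i^*$ depends only on $\mathbf t$ and $\theta_i,\dots,\theta_q$. If $b_i^*=b\ge2$, then $b/2$ is admissible and not revealing. This confines $\theta_i$ to a ball of radius $4e(b/2)$ whose center is determined by $\mathbf t$ and the later parameters. The conditional probability of this event is at most $Cm^{k\alpha}b^{-k/2}$. Summing over powers of two,

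$$\mathbb E_\mu\big[(b_i^*)^{k/2}\,\big|\,\mathbf t,\theta_{i+1},\dots,\theta_q\big]\le Cm^{k\alpha}\log m.$$

The definition of $\beta$ gives $2^{\Phi/\beta}\le\prod_i(m/\bar\ell_i)\prod_i(b_i^*)^{k/2}$. Integrate $\theta_1,\dots,\theta_c$ in this order. Then apply Lemma 3.2 with $\delta=1/\log m$, for which $(m/\bar\ell_i)^\delta\le2$. We obtain

$$\mathbb E_\mu2^{\Phi/\beta}\le(Cm^{k\alpha}\log^2m)^c.$$

Let $w$ be a prior with $u=D(w\|\mu)<\infty$. By (3.1), $\mathbb E_w\Phi\le\beta u+\beta c\log(Cm^{k\alpha}\log^2m)$. Lemma 3.1 with $\pi_\psi=P_\psi$, together with (4.6), yields

$$\mathbb E_w\,nR_n(L,\Psi)\ge N\log m-(1+\beta)u-C\alpha q\log m-Cq\log\log m. \tag{4.7}$$

*Step 4: a second kernel.* Now take $\rho_0(\mathbf t)=q^{-1}\sum_i\prod_{j\ne i}\omega(\ell_j)$. This is a subprobability, because any $c$ of the lengths determine the path. Keep only the term in which $i$ is a longest segment, so that $\bar\ell_i=m$. For the other segments use $(k/2-1)\log\bar\ell_j\ge(\gamma-1)\log m$. Then (3.3), (4.3) and Lemma 3.1 give

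$$\mathbb E_w\,nR_n(L,\Psi)\ge(k/2+\gamma c)\log m-u-k\alpha q\log m-Cq\log\log m. \tag{4.8}$$

Finally, let $B=\{\psi:nR_n(L,\psi)\le(1-\epsilon)N\log m\}$ have positive probability, and take $w=\mu(\cdot|B)$. Then $u=-\log\mu(B)$, and the left sides of (4.7) and (4.8) are at most $(1-\epsilon)N\log m$. Solving both inequalities for $u$ and using (2.2),

$$u\ge G(\epsilon)\log m-C\alpha q\log m-Cq\log\log m.$$

Choosing $\alpha$ small and then $m_0$ large completes the proof. ∎

The theorem also frees (1.1) from the uniform prior.

**Corollary 4.1.** *Let Condition A hold, fix $\epsilon\in(0,1)$, and let $m\to\infty$. If priors $w_n$ satisfy $D(w_n\|\mu)=o(q\log m)$, then for any sequence of codes, (1.1) fails only on sets of vanishing $w_n$-probability.*

*Proof.* For any set $B$, data processing gives $w_n(B)\log(1/\mu(B))\le D(w_n\|\mu)+1$. For the exceptional set, Theorem 4.1 shows that $\log(1/\mu(B))$ is at least a positive multiple of $q\log m$. ∎

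### 4.3. The Bound at Finite Length

The preceding proof loses $o(\log m)$ bits per segment. Under Condition B the loss can be reduced to a constant.

**Theorem 4.2.** *Let Condition B hold. There is a constant $C$ such that, for all $1\le c<n$ and all $s\ge0$,*

$$\log\max\{\mathcal E(s),\mathcal E^{\rm pw}(s)\}\le-\kappa s+(1-\kappa)\,\nu c\log(1+s/c)+Cq.$$

Following Haussler and Opper [6], we measure distinguishability by the prior average of the Hellinger affinity,

$$V(\psi)=\int\sum_{x^n}\sqrt{P_\psi(x^n)P_{\psi'}(x^n)}\;\mu(d\psi').$$

Degenerate sources have large $V$, so we discount them by the weight

$$W(\psi)=\prod_{i=1}^q(\bar\ell_i/m)^\sigma\prod_{i=1}^c\Delta_i^{2\tau}.$$

For $0<\delta\le1/8$, the exponents $\sigma,\tau$ and three auxiliary numbers are chosen as follows.

| | $\sigma$ | $\tau$ | $\xi$ | $\zeta$ | $g$ |
|---|---|---|---|---|---|
| $k=1$ | $1/2$ | $1/2+\delta$ | $1$ | $1/\delta$ | $(1+2\delta)/(1-\delta)$ |
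| $k=2$ | $\delta$ | $\delta$ | $1/\delta$ | $1/\delta$ | $2\delta$ |
| $k\ge3$ | $k/2-1+\delta$ | $0$ | $1/\delta$ | $1$ | $\sigma/(1-\delta)$ |

In each row, $\xi\zeta=\delta^{-\nu}$ and $0<g\le\beta-1+C\delta$. The path and the parameters are independent under $\mu$, so Lemma 3.2 gives

$$\mathbb E_\mu W^{-1/g}\le(C/\delta)^c. \tag{4.9}$$

Indeed, for $k=1$ the length exponent $\sigma/g$ is at most $1/2$, and $2\tau/g=1-\delta$. For $k=2$ the two exponents are $1/2$ and $1$. For $k\ge3$ they are $1-\delta$ and $0$.

The main estimate is the following.

**Lemma 4.2.** *Under Condition B, $\mathbb E_\mu[VW]\le C^qm^{-N}\delta^{-\nu c}$, with $C$ independent of $\delta$.*

*Proof. Step 1: factorization over cells.* For distributions $P,P'$ and any event $F$, the Cauchy–Schwarz inequality gives

$$\sum\sqrt{PP'}\le\sqrt{P(F)}+\sqrt{P'(\bar F)}.$$

Apply this to one cell, with $F$ the event that the estimate is at least $\|z_j\|/2$ away from $\theta_{i(j)}$. By the moment bound and Markov's inequality, the affinity of the two laws on the cell is at most $C\phi_{l_j}(z_j)$, where

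$$\phi_l(z)=(1+\sqrt l\,\|z\|)^{-k-3}.$$

This also holds for empty cells, since $\|z_j\|\le\sqrt k$. The mixing bound, applied at most $c$ times to each source, now gives

$$\sum_{x^n}\sqrt{P_\psi(x^n)P_{\psi'}(x^n)}\le C^q\prod_{j=1}^{2c+1}\phi_{l_j}(z_j). \tag{4.10}$$

From one cell to the next, exactly one of the indices $i(j),i'(j)$ increases by one. Each cell after the first thus introduces exactly one new parameter. It follows that $(\boldsymbol\theta,\boldsymbol\theta')\mapsto(\theta_1,z_1,\dots,z_{2c+1})$ is a linear map with determinant $\pm1$.

*Step 2: distributing the weight.* Put a *length mark* on a largest cell of each segment of $\psi$. If segment $i$ consists of $n_i$ cells and $j$ is its marked cell, then $\bar\ell_i/m\le n_i\min\{1,l_j/m\}$. Also $\prod_in_i\le2^{2c+1}$. Some length-marked cell has $l_j\ge n/(2c+1)\ge m/2$. Choose one such cell and call it the *root*.

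The two cells $j,j+1$ adjacent to $t_i$ belong to the same segment of $\psi'$. Hence $\theta_{i+1}-\theta_i=z_{j+1}-z_j$, and

$$\Delta_i^{2\tau}\le C\big(\|z_j\|^{2\tau}+\|z_{j+1}\|^{2\tau}\big).$$

Expand the product of these bounds over $i$. Each term places a *jump mark* on one of the two cells adjacent to each $t_i$.

A *configuration* consists of a pattern, the two sets of marks and the root. There are at most $C^q$ configurations, so it suffices to bound the contribution of one.

Say that cell $j$ has type $(y_j,v_j)$ if it has $y_j$ length marks and $v_j$ jump marks. A cell with two jump marks is a whole segment of $\psi$, so it also has a length mark. The possible types are therefore

$$(0,0),\quad(0,1),\quad(1,0),\quad(1,1),\quad(1,2).$$

The total number of marks is $q+c$, which equals the number of cells. Thus the number of unmarked cells equals the number of cells of type $(1,1)$ plus twice the number of type $(1,2)$. We may therefore group each cell of type $(1,v)$ with exactly $v$ unmarked cells. This produces $q$ disjoint groups, and every remaining cell has type $(0,1)$.

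*Step 3: integration and summation.* Integrate $\theta_1$ over $\Theta$ and each $z_j$ over $\mathbb R^k$. Since $2\tau v\le5/2<3$,

$$\int\|z\|^{2\tau v}\phi_l(z)\,dz\le Cl^{-k/2-\tau v}.$$

A root with $v_0$ jump marks therefore contributes at most $Cm^{-k/2-\tau v_0}$.

The pattern and the sizes of the other cells determine both paths. Since $\sum_jl_j\le3n$, we may insert a factor $\exp(-l_j/m)$ for each of the other cells, at a total cost of $\exp(3q)$. We then sum over their sizes freely. By (2.1), the configuration contributes at most

$$C^qm^{-2c}\,m^{-k/2-\tau v_0}\prod_{j\ne\text{root}}F_{y_j,v_j}, \tag{4.11}$$

where

$$F_{y,v}=\sum_{l\ge1}\exp(-l/m)\,l^{-k/2-\tau v}\min\{1,l/m\}^{\sigma y}.$$

We claim that, for $v=0,1,2$,

$$F_{0,1}\le C\zeta,\qquad F_{1,v}F_{0,0}^v\le Cm^{1-k/2}\xi\zeta^v,\qquad m^{-\tau v}F_{0,0}^v\le C\zeta^v. \tag{4.12}$$

The verification uses (3.2) and the elementary bounds

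$$\sum_ll^{-1-\delta}\le C/\delta,\qquad \sum_l\exp(-l/m)\,l^{\delta-1}\le m^\delta\Gamma(\delta)\le m^\delta/\delta.$$

- For $k=1$, we have $F_{1,0}\le F_{0,0}\le C\sqrt m$ and $F_{1,1}\le F_{0,1}\le C/\delta$. Also $F_{1,2}\le m^{-1/2}\sum_ll^{-1-2\delta}\le Cm^{-1/2}/\delta$.
- For $k=2$, we have $F_{0,0}\le\ln(m+1)$, $F_{0,1}\le C/\delta$ and $F_{1,0}\le1/\delta$. For $v=1,2$, we have $F_{1,v}\le m^{-\delta}\ln(m+1)$. Finally, $m^{-\delta}\ln^r(m+1)\le C\delta^{-r}$ for $r=1,2,3$.
- For $k\ge3$, we have $F_{0,v}\le C$ and $F_{1,v}\le m^{-\sigma}m^\delta/\delta=m^{1-k/2}/\delta$.

In each case (4.12) follows.

Apply the first bound of (4.12) to the cells of type $(0,1)$, the second to the $c$ groups not containing the root, and the third to the group of the root. Each of the $c$ jump marks contributes one factor $\zeta$. Hence (4.11) is at most

$$C^qm^{-2c-k/2}\big(m^{1-k/2}\xi\big)^c\zeta^c=C^qm^{-N}\delta^{-\nu c}.\qquad∎$$

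*Proof of Theorem 4.2.* Let $\pi=w(d\psi)\pi_\psi(x^n)$ be a joint law with $u=D(\pi\|\mathbb P)<\infty$. Write $u=u_1+u_2$, where $u_1=D(w\|\mu)$ and $u_2=\mathbb E_wD(\pi_\Psi\|P_\Psi)$. Use the kernel

$$\rho(\psi|x^n)=\frac{\sqrt{P_\psi(x^n)}}{\int\sqrt{P_{\psi'}(x^n)}\,\mu(d\psi')}.$$

Strings for which the denominator vanishes have zero probability under $\mathbb P$ and $\pi$, and can be ignored. Since $\mathbb E_\psi[1/\rho(\psi|X^n)]=V(\psi)$, inequality (3.1) gives

$$\mathbb E_\pi\log\rho\ge-\mathbb E_w\log V-u_2.$$

Replacing $\log\pi_\Psi$ by $\log P_\Psi$ in Lemma 3.1 costs another $u_2$. Thus

$$\mathbb E_\pi\,nR_n(L,\Psi,X^n)\ge-\mathbb E_w\log V-u_1-2u_2. \tag{4.13}$$

Write $\log V=\log(VW)+g\log W^{-1/g}$, and apply (3.1) to both terms. Lemma 4.2 and (4.9) give

$$\mathbb E_w\log V\le u_1-N\log m+\nu c\log\frac1\delta+Cq+(\beta-1+C\delta)\Big(u_1+c\log\frac C\delta\Big).$$

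Substitute this into (4.13), and use $2\le1+\beta$ and (2.2). We obtain

$$\mathbb E_\pi\,nR_n(L,\Psi,X^n)\ge N\log m-(1+\beta+C\delta)u-\nu\beta c\log\frac1\delta-Cq. \tag{4.14}$$

Now let $\pi$ be $\mathbb P$ conditioned on the event in the definition of $\mathcal E(s)$ or of $\mathcal E^{\rm pw}(s)$. We may assume that this event has positive probability, which is then $2^{-u}$. In either case the left side of (4.14) is at most $N\log m-s$.

If $u\ge s$, the claimed bound is immediate. Otherwise choose $\delta=1/(8(1+s/c))$, so that $\delta u\le c$. Then

$$s\le(1+\beta)u+\nu\beta c\log(1+s/c)+Cq.$$

Dividing by $1+\beta$ proves the theorem. ∎

The pointwise statement is a bound for most sequences of most sources, in the spirit of [15]. Taking $s$ to be a large multiple of $q$ gives the following consequence.

**Corollary 4.2.** *Under Condition B there is a constant $C_0$ such that, for all $1\le c<n$, every code satisfies*

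$$nR_n(L,\psi)\ge N\log m-C_0q$$

*outside a set of $\mu$-probability at most $2^{-q}$. Moreover, the exceptional probability for (1.1) tends to zero along any sequence $\epsilon=\epsilon_n$ with $\epsilon_n\log m\to\infty$.*

## 5. Tightness and Achievability

For the families of Lemma 4.1, Corollary 4.2 is sharp up to the value of $C_0$. As in [8] and [11], send the path in $\log T$ bits and encode each segment with the Krichevsky–Trofimov code [7], applied per context in the Markov case. This costs at most $(k/2)\log\ell_i+C$ extra bits in segment $i$. By (2.1) and concavity, the total redundancy is at most $N\log m+Cq$ for every source.

We now show that the exceptional sets can be as large as Section 4 allows.

**Theorem 5.1.** *Let Condition C hold.*

*(a) For every $\epsilon\in(0,1)$ there is $m_0$ such that, for $m\ge m_0$ and $c\ge1$,*

$$\mathcal E(\epsilon N\log m)\ge C^{-q}m^{-G(\epsilon)}.$$

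*(b) For every $\eta\in(0,1)$ there are $m_0$ and $C_\eta$ such that, for $m\ge m_0$, $c\ge1$ and $0\le s\le(1-\eta)(1+k/2)c\log m$,*

$$\log\min\{\mathcal E(s),\mathcal E^{\rm pw}(s)\}\ge-\kappa s+(1-\kappa)(\nu c-1)\log(1+s/c)-C_\eta q.$$

The codes are uniform mixtures over quantized sources. Let $2\lambda$ be the side of $\Theta_0$, and let $M$ be the power of two in $(m/4,m/2]$, where $m\ge4$. Take vectors $\mathbf a,\mathbf b$ of $c$ nonnegative integers such that

$$\max_ia_i+2\max_ib_i\le\log M. \tag{5.1}$$

Put $L_i=M2^{-a_i}$ for $i\le c$, and $L_q=M$. Then $4^{b_j}\le L_i$ for all $i,j$. The *box* $B(\mathbf a,\mathbf b)$ consists of the sources with all parameters in $\Theta_0$ and

$$L_i<\ell_i\le2L_i,\qquad\lambda2^{-b_i-1}<\|\theta_i-\theta_{i+1}\|_\infty\le\lambda2^{-b_i},\qquad i=1,\dots,c.$$

Distinct boxes are disjoint. Define $H=\sum_i(a_i+2b_i)$.

**Lemma 5.1.** *Under Condition C,*

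$$\mu(B(\mathbf a,\mathbf b))\ge C^{-q}2^{-\sum_i(a_i+kb_i)}.$$

*Moreover, there is a set of at most $C^qm^N2^{-(1+k/2)H}$ sources, called centers, such that every $\psi$ in the box has a center $\psi'$ with $D(P_\psi\|P_{\psi'})\le C_1q$. The constant $C_1$ depends only on the family.*

*Proof.* Every choice of the first $c$ lengths in the prescribed ranges gives a path, since their sum is at most $cm<n$. There are $\prod_{i\le c}L_i$ such choices. Given $\theta_{i+1}\in\Theta_0$, at least one orthant of the prescribed shell for $\theta_i$ lies in $\Theta_0$. Its volume is $(1-2^{-k})(\lambda2^{-b_i})^k$. Together with (2.1), this proves the probability bound.

To define the center, round $t_i$ down to a multiple $t_i'$ of $4^{b_i}$, for $i\le c$. Then $t_{i-1}<t_i'\le t_i$, so $\mathbf t'$ is a path. Also $t_i'-t_{i-1}'\le3L_i$. Given $t'_{i-1}$, there are thus at most $3L_i4^{-b_i}$ values of $t_i'$.

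Round each coordinate of $\theta_i$ down to a grid of mesh $L_i^{-1/2}$ anchored at the lower corner of $\Theta_0$. There are at most $Cm^{k/2}$ values of the rounded parameter $\theta_q'$. Since $\|\theta_i'-\theta_{i+1}'\|_\infty\le3\cdot2^{-b_i}$, there are at most $C(2^{-b_i}L_i^{1/2})^k$ values of $\theta_i'$ given $\theta_{i+1}'$. Multiplying these counts gives the stated number of centers.

Split both likelihoods into cells, using the two mixing bounds of Condition C. Under $P_\psi$, cell $j$ has the stationary law with parameter $\theta_{i(j)}$. Therefore

$$D(P_\psi\|P_{\psi'})\le Cq+C\sum_j(l_j-1)\|z_j\|^2.$$

In segment $i\le c$, the squared parameter error is at most $k/L_i$, except on fewer than $4^{b_i}$ letters, where it is at most $C4^{-b_i}$. Each such segment contributes at most $C$ to the sum. The last segment contributes at most $kn/M\le4kq$. ∎

*Proof of Theorem 5.1.* We use only boxes with $\mathbf a=\mathbf 0$ if $k=1$, and only boxes with $\mathbf b=\mathbf 0$ if $k\ge3$. For $k=2$ both vectors are free. There are thus $\nu c$ free coordinates, and in every case

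$$\sum_i(a_i+kb_i)=\gamma H. \tag{5.2}$$

Let $\mathcal C$ be a set of centers, and let $2^{-L}$ be the uniform mixture of their laws. If $\psi$ has its center $\psi'$ in $\mathcal C$, then

$$nR_n(L,\psi,x^n)\le\log|\mathcal C|+\log\frac{P_\psi(x^n)}{P_{\psi'}(x^n)}. \tag{5.3}$$

The last term has mean at most $C_1q$, and its negative part has mean at most $(\log e)/e<1$. By Markov's inequality, it is at most $2(C_1q+1)$ with probability at least $1/2$.

*(a)* Choose a single box satisfying (5.1) with

$$H=\min\Big\{\frac{\epsilon N}{1+k/2},\,c\Big\}\log m+O(c).$$

To do so, take all $b_i$ equal if $k=1$. Otherwise take all $a_i$ equal and $\mathbf b=\mathbf 0$.

Assign each source in the box to its center. Keep the $\lfloor m^{(1-\epsilon)N}2^{-C_1q}\rfloor$ centers with the largest assigned probability, or all of them if there are fewer. This number is positive for $m\ge m_0$. By (5.3), the retained sources have redundancy at most $(1-\epsilon)N\log m$. By Lemma 5.1 and (5.2), their probability is at least

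$$C^{-q}2^{-\gamma H}\min\big\{1,\ m^{-\epsilon N}2^{(1+k/2)H}\big\}.$$

If $\epsilon N\le(1+k/2)c$, this is at least $C^{-q}m^{-\kappa\epsilon N}$. Otherwise it is at least $C^{-q}m^{-\epsilon N+c\max\{1,k/2\}}$, by (2.2). This proves (a).

*(b)* Put

$$\bar s=\frac{s}{(1+k/2)c},\qquad J=1+\lfloor\eta\bar s/6\rfloor.$$

Let each free coordinate range over $\{0,\dots,J-1\}$. Then $H$ takes at most $3cJ$ values. Its largest level set $\mathcal F$ therefore satisfies

$$\frac{J^{\nu c-1}}{3c}\le|\mathcal F|\le J^{\nu c}. \tag{5.4}$$

For a constant $C_2$ to be chosen, set

$$H^*=\frac{s+\log|\mathcal F|+C_2q}{1+k/2}.$$

The common value of $H$ on $\mathcal F$ is at most $3c(J-1)\le c\bar s\le H^*$. Add one fixed nonnegative integer to all the $b_i$ if $k=1$, or to all the $a_i$ if $k\ge2$, so that the new common value satisfies $H^*\le H\le H^*+2c$.

The shifted vectors satisfy (5.1) for $m\ge m_0$, because

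$$\max_ia_i+2\max_ib_i\le\frac Hc+3(J-1)\le\Big(1-\frac\eta2\Big)\log m+C\log\log m.$$

Let $\mathcal C$ contain the centers of all the corresponding boxes. By Lemma 5.1,

$$\log|\mathcal C|\le N\log m-s-C_2q+Cq,$$

where this $C$ does not depend on $C_2$. Choose $C_2$ so that $\log|\mathcal C|+2(C_1q+1)\le N\log m-s$. By (5.3), every source in these boxes has average redundancy at most $N\log m-s$. Its pointwise redundancy obeys the same bound with probability at least $1/2$.

The boxes are disjoint. By Lemma 5.1 and (5.2), the logarithm of their total probability is at least

$$\log|\mathcal F|-\gamma H-Cq\ge-\kappa s+(1-\kappa)\log|\mathcal F|-Cq.$$

Finally, apply (5.4) and $\log J\ge\log(1+s/c)-C_\eta$. ∎

Combining the results of Sections 4 and 5 gives a two-sided description.

**Corollary 5.1.** *Consider either family of Lemma 4.1, and let $m\to\infty$. For fixed $\epsilon\in(0,1)$, uniformly in $c\ge1$,*

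$$\mathcal E(\epsilon N\log m)=m^{-G(\epsilon)+o(q)}.$$

*For fixed $\eta\in(0,1)$, uniformly in $c\ge1$ and $0\le s\le(1-\eta)(1+k/2)c\log m$,*

$$\log\mathcal E(s)=-\kappa s+(1-\kappa)\,\nu c\log(1+s/c)+O(q+\log\log m),$$

*and the same formula holds for $\mathcal E^{\rm pw}(s)$.*

## 6. Summary and Conclusions

Under the hypothesis of Shamir and Costello, the set on which a code beats their bound has probability exponentially small in $q\log m$. For memoryless sources, and for Markov sources with transition probabilities bounded away from zero, we found the exact exponent and the next logarithmic term, and reduced the loss in the redundancy bound to a constant per segment. Each bit saved costs, to first order, only $\kappa\le1/2$ bits of log-probability in the range of Theorem 5.1(b). Under the capacity achieving prior it costs at least one. The extremal sets consist of sources with small transitions when $k=1$, short segments when $k\ge3$, and both when $k=2$.

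The dimension $k$ is fixed throughout, and the coefficient of $q$ in Corollary 5.1 is not identified. The coefficients $\nu c$ and $\nu c-1$ in Theorems 4.2 and 5.1(b) also leave a gap of order at most $\log\log m$. This gap exceeds the $O(q)$ error only when $q$ is of smaller order than $\log\log m$.
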